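# Average Individual Fairness with Few Labels per Individual: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Average individual fairness asks that nearly everyone have nearly the same error rate, where a person's rate is averaged over a distribution of classification tasks. The algorithm of Kearns, Roth and Sharifi-Malvajerdi needs every sampled individual to be labeled on every task. We determine how far this requirement can be relaxed. Suppose that each individual may be labeled on at most $k$ tasks. The learner must match the accuracy of the best rule that keeps all error rates within $\alpha$ of a common value. It must itself keep all but a fraction $\beta<1/2$ of them within $\kappa\alpha$ of a common value. We prove that this is possible if and only if
$$\beta\ \ge\ \frac{1}{1+T_{2\lfloor k/2\rfloor}(\kappa)},$$
where $T_r$ is the Chebyshev polynomial of degree $r$. The threshold is independent of $\alpha$ and of the VC dimension, and an oracle-efficient algorithm attains it. We also determine the cost in individuals. If $r$ is the smallest feasible $k$, then for $r\le k\le r/\alpha^2$ that cost grows as the $r$th power of $1/(\alpha^2k)$, up to a fixed polynomial factor.

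## 1 Introduction

Statistical notions of fairness can be checked on data, but they protect only groups. Individual notions protect each person, but they usually require a similarity metric or a realizability assumption. Kearns, Roth and Sharifi-Malvajerdi (2019), henceforth KRS, found a way between the two. A person who is subject to many classification tasks has an error rate of their own, and *average individual fairness* (AIF) asks that these rates be nearly equal. KRS give an oracle-efficient algorithm for learning under this constraint, with no assumption on how labels are generated.

Their algorithm does make a strong demand on how labels are *collected*. It maintains a dual weight for each member of a fixed panel of individuals. Each member must be labeled on all of the roughly $\alpha^{-4}\nu^{-4}$ training tasks, where $\alpha$ and $\nu$ are the fairness and accuracy tolerances. Each must then be labeled again on every new task. Yet a student applies to only a few schools, and a user sees only a small share of all advertisements. Recruiting more people is often easier than observing one person many more times.

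One might expect at least $1/\alpha^2$ labels per person to be unavoidable, since that many are needed to measure one error rate to within $\alpha$. We show that the true requirement does not depend on $\alpha$, and we compute it exactly.

### 1.1 Our Results

We keep the fairness definition and accuracy benchmark of KRS, and allow at most $k$ labels per sampled individual. Let $\kappa>1$ be the factor by which the learner may exceed the benchmark's tolerance $\alpha$. The final theorem of KRS has $\kappa=6$. Let $\beta<1/2$ be the fraction of individuals who may fall outside the learner's tolerance, and define
$$r(\kappa,\beta)=\min\{r\text{ even}:\ 1+T_r(\kappa)\ge 1/\beta\}=2\left\lceil\frac{\operatorname{arccosh}(1/\beta-1)}{2\operatorname{arccosh}\kappa}\right\rceil. \tag{1}$$
Write $r=r(\kappa,\beta)$. We prove the following.

1. *Impossibility.* If $k<r$, no number of individuals and tasks suffices. This holds even if the hypothesis class has two members, the learner queries adaptively, and it may output any classifier.
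2. *Attainability.* If $k\ge r$, an oracle-efficient learner succeeds for every class of finite VC dimension, on new individuals and new tasks.
3. *The cost in individuals.* For $r\le k\le r/\alpha^2$, our lower and upper bounds on the number of individuals both have the form $(\Theta_\kappa(r/(\alpha^2k)))^{r}$. The remaining factors are polynomials of fixed degree in the parameters of Theorems 3.2 and 4.5.

The table gives the smallest attainable $\beta$. With the factor $\kappa=6$ of KRS, four labels per person protect 99.99% of the population. Five labels protect no more than four.

| | $k=2,3$ | $k=4,5$ | $k=6,7$ |
|---|---|---|---|
| $\kappa=2$ | $1/8$ | $1/98$ | $1/1352$ |
| $\kappa=6$ | $1/72$ | $1/10082$ | $1/1431432$ |

The third result reveals a second threshold. When $\beta=\alpha$, learning becomes possible at $\Theta(\log(1/\alpha))$ labels per person. It becomes possible with *polynomially many* people only at $\Theta(\alpha^{-2}\log(1/\alpha))$ labels.

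With so few labels, an algorithm cannot tell who is being treated unfairly, so it cannot learn a dual weight for each person. We instead constrain the population mean of a squared Chebyshev polynomial of the error rate. This constraint is not convex. However, the Pell identity for Chebyshev polynomials provides a substitute for its gradient, which separates any violating rule from all fair rules. The substitute can be estimated from $k-1$ labels, leaving one label for the learning oracle.

Our results concern error rates. We do not treat the false positive variant of AIF.

### 1.2 Additional Related Work

We know of no earlier lower bound on the number of labels per individual needed for AIF. The closest techniques come from the study of binomial mixtures, where $k$ trials per unit reveal $k$ moments of the mixing distribution. Tian et al. (2017) and Vinayak et al. (2019) estimate that distribution to the optimal Wasserstein distance $\Theta(1/k)$, given enough units. Applying this guarantee to detect mass $\beta$ at distance $\alpha$ would require $k$ of order $1/(\alpha\beta)$. Kania et al. (2025) study testing in the same model, and show that two trials suffice to test homogeneity. We use their bound on the $\chi^2$ divergence in terms of moments. The duality between moment matching and extremal polynomials is classical (Karlin and Studden, 1966), and is a standard source of statistical lower bounds (Wu and Yang, 2019).

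These works concern one fixed population of parameters. Here the learner chooses the error rates, and must compete with the best constrained choice. Repeated labels also appear in property elicitation (Casalaina-Martin et al., 2017) and in higher-order calibration (Ahdritz et al., 2025), with different goals.

Like KRS, we follow the reductions approach of Agarwal et al. (2018). Our optimizer combines the switching subgradient method of Polyak (1967) with approximate projections computed by the method of Frank and Wolfe (1956). Garber and Kretzu (2022) use such projections in online learning. Our extension to new tasks rests on exchangeability, in the spirit of Haussler et al. (1994).

## 2 Model and Preliminaries

Individuals $x\in\mathcal X$ are drawn from an unknown distribution $\mathcal P$. Tasks $f:\mathcal X\to\{0,1\}$ are drawn independently from an unknown distribution $\mathcal Q$. The hypothesis class $\mathcal H$ has VC dimension at most $d$ and contains the constant classifiers $h^0$ and $h^1$. A *mapping* $\psi$ assigns a randomized classifier $\psi_f\in\Delta(\mathcal H)$ to each task $f$. We make the usual measurability assumptions.

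### 2.1 AIF with $k$ Labels per Individual

**Definition 2.1 (Error Rates, AIF and OPT; KRS).** Let
$$\mathcal E(x,\psi)=\Pr_{f\sim\mathcal Q,\ h\sim\psi_f}[h(x)\ne f(x)],\qquad \operatorname{err}(\psi)=\mathbb E_{x\sim\mathcal P}\,\mathcal E(x,\psi).$$
The mapping $\psi$ is *$(\alpha,\beta)$-AIF* if $\Pr_x[|\mathcal E(x,\psi)-\gamma|>\alpha]\le\beta$ for some $\gamma\in[0,1]$. We write $\mathrm{OPT}(\alpha)$ for the infimum of $\operatorname{err}(\psi)$ over $(\alpha,0)$-AIF mappings.

**Definition 2.2 ($(n,k)$-Learner).** A learner knows $\mathcal X$, $\mathcal H$ and all numerical parameters. It may perform a bounded number of the following operations, adaptively and in any order:

- draw a task from $\mathcal Q$, receiving only a handle to it;
- draw an individual $x\sim\mathcal P$, and see $x$;
- ask for the label of a drawn individual on a task whose handle it holds.

After a *training* phase, the learner is *deployed*. It receives a handle to a new task $f$, performs more operations, and outputs a classifier. The distribution of this classifier, given the outcome of training, is $\widehat\psi_f$. In training and one deployment together, an *$(n,k)$-learner* draws at most $n$ individuals and asks for at most $k$ labels on each draw.

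The algorithm of KRS with $m$ training tasks is an $(n,m+1)$-learner. Our lower bound thus allows every deployment to return to the training individuals. Our algorithm never does so. It recruits new individuals for each deployment, and so respects the cap of $k$ however many tasks it serves.

**Definition 2.3 (Success).** A learner *succeeds* with parameters $(\kappa,\alpha,\beta,\nu,\delta)$ if, for all $\mathcal P$ and $\mathcal Q$, with probability at least $1-\delta$ over training,
$$\widehat\psi\text{ is }(\kappa\alpha,\beta)\text{-AIF}\qquad\text{and}\qquad \operatorname{err}(\widehat\psi)\le \mathrm{OPT}(\alpha)+\nu .$$
Let $n^\star(k)\le\infty$ be the least $n$ such that every $(\mathcal X,\mathcal H)$ of VC dimension at most $d$ has a successful $(n,k)$-learner. We say that *$k$ labels suffice* for $(\kappa,\alpha,\beta)$ if $n^\star(k)<\infty$ for all $d\ge1$ and all $\nu,\delta\in(0,1)$.

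Throughout, $\kappa>1$, $0<\beta<1/2$ and $0<\kappa\alpha<1/2$. The last condition excludes only the case in which every mapping is fair.

### 2.2 Notations

- $T_s$ and $U_s$ are the Chebyshev polynomials of the first and second kind. Their roots lie in $(-1,1)$ and are symmetric about $0$. The leading coefficient of $U_s$ is $2^s$. We use the doubling and Pell identities
$$1+T_{2s}(z)=2T_s(z)^2,\qquad T_s(z)^2-1=(z^2-1)U_{s-1}(z)^2. \tag{2}$$
- For $v,w\in\mathbb R^n$, we set $\langle v,w\rangle=\frac1n\sum_iv_iw_i$ and $\|v\|^2=\langle v,v\rangle$.
- $C$ denotes a constant that depends only on $\kappa$ and may change between uses. $\widetilde O$ hides logarithms of $d$, $1/\alpha$ and $1/\nu$.
- A *cost sensitive classification oracle* minimizes $\sum_i w_i\mathbf 1[h(x_i)\ne y_i]$ over $h\in\mathcal H$, for real weights $w_i$. A learner is *oracle-efficient* if, given this oracle, it runs in time polynomial in its sample sizes and $k$.

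## 3 Lower Bounds for Learning subject to AIF

We construct two populations that look the same when each person is observed fewer than $r$ times. In both, person $x$ has label $1$ on a fraction $\gamma_0+\alpha t_x$ of the tasks, where $\gamma_0<1/2$ and $t_x$ is a hidden trait.

In the first population all traits lie in $[-1,1]$. Always predicting $0$ is then fair, and an accurate learner must almost always predict $0$. In the second, the traits have two atoms more than $2\kappa$ apart. Almost always predicting $0$ is then unfair to one of the two, wherever the center $\gamma$ is placed. The next lemma makes these atoms heavy. All proofs are in the Appendix.

**Lemma 3.1 (Two Populations).** *Let $r\ge2$ be even and $K>1$. There are symmetric, finitely supported distributions $\mu_0$ on $[-1,1]$ and $\mu_1$ on $[-K,K]$ whose moments of order less than $r$ agree, and for which*
$$\mu_1(\{K\})=\mu_1(\{-K\})=\frac1{1+T_{r-2}(K)}.$$

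**Theorem 3.2 (Lower Bound).** *Let $r\ge2$ be even and $0<\varepsilon\le\min\{1/4,\ 1/2-\kappa\alpha\}$. Suppose that*
$$\beta<\frac{(1-\varepsilon)^2}{1+T_{r-2}((1+\varepsilon)\kappa)}\qquad\text{and}\qquad \nu,\delta\le\frac{\varepsilon^3}{20}.$$
*If $k<r$, then $n^\star(k)=\infty$. If $k\ge r$, then*
$$n^\star(k)\ \ge\ \frac{\varepsilon^5}{64}\left(\frac{r}{46\,\kappa^2\alpha^2k}\right)^{r}.$$
*Both claims hold already for $\mathcal H=\{h^0,h^1\}$ on finite domains, and for learners that may output classifiers outside $\mathcal H$.*

The tolerances $\nu$ and $\delta$ need not shrink with $\alpha$. For $\varepsilon=1/4$ they are absolute constants.

## 4 Learning subject to AIF at the Threshold

In this section $r=r(\kappa,\beta)=2s$ and $k\ge r$. By (1) and (2), $2\beta T_s(\kappa)^2\ge1$. We set
$$\varepsilon=\frac{\nu}{18},\qquad a=(1+\varepsilon)\alpha,\qquad A=T_s(\kappa)T_s'(\kappa),\qquad \Gamma=\max\Big\{1,\frac r{\alpha^2k}\Big\}.$$
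Note that $1\le A\le C^r$. We first replace the individual constraints by a single constraint that can be estimated. We then solve the problem for a finite list of tasks, and finally extend the solution to new tasks.

### 4.1 A Certificate of Fairness

Reflecting the tangent of $T_s^2$ at $\kappa$ gives the even, convex, $2A$-Lipschitz function
$$\varphi(z)=\max\{0,\ T_s(\kappa)^2+2A(|z|-\kappa)\}.$$
A bound on its mean implies fairness. Markov's inequality would lose a factor of two in $\beta$ here. We recover that factor by moving the center.

**Lemma 4.1 (Certificate).** *Let $u:\mathcal X\to[0,1]$ and $\gamma\in[0,1]$ satisfy $\mathbb E_x\,\varphi((u(x)-\gamma)/a)<1+14\varepsilon$. Then for some $\gamma'\in[0,1]$,*
$$\Pr_x\big[|u(x)-\gamma'|>(1+7\varepsilon)\kappa a\big]\le\beta .$$

Only polynomials of degree at most $k$ in a person's error rate have unbiased estimators from $k$ labels. We therefore work with a polynomial $\Phi_\gamma$ that approximately dominates $\varphi$. When $k=r$, writing $z=(u-\gamma)/a$, we take
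$$\Phi_\gamma(u)=T_s(z)^2,\qquad g_\gamma(u)=2zU_{s-1}(z)^2/a.$$
The function $g_\gamma$ is our substitute for the gradient. When $k>r$, the spare labels serve to reduce variance and to damp both functions far from $\gamma$.

**Lemma 4.2 (Potential and Separating Direction).** *Let $B^2=(C\Gamma)^r/(\alpha^4\varepsilon)$ for a sufficiently large $C$, and let $L=B^2/\varepsilon$. For each $\gamma\in[0,1]$ there are functions $\Phi_\gamma,g_\gamma:[0,1]\to\mathbb R$ and efficiently computable $\widehat\Phi_\gamma,\widehat g_\gamma:\{0,1\}^k\to[-L,L]$ with the following properties, for all $u\in[0,1]$.*

*(a) $\Phi_\gamma(u)\ge\varphi((u-\gamma)/a)-\varepsilon$.*

*(b) $g_\gamma(u)(u-v)\ge\Phi_\gamma(u)-1$ for every real $v$ with $|v-\gamma|\le a$. Also $|g_\gamma(u)|\le B$.*

*(c) On $k$ independent Bernoulli$(u)$ bits, $\widehat\Phi_\gamma$ and $\widehat g_\gamma$ have second moments at most $B^2$. Their means are within $\varepsilon$ of $\Phi_\gamma(u)$ and $g_\gamma(u)$, respectively.*

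*(d) $\widehat g_\gamma$ does not depend on the first bit.*

### 4.2 The Empirical Problem and the Projection Step

Fix a list $F=(f_1,\dots,f_m)$ of tasks. For $\boldsymbol p\in\Delta(\mathcal H)^m$, the error rate of $x$ on the list is
$$u_{\boldsymbol p}(x)=\frac1m\sum_{j=1}^m\Pr_{h\sim p_j}[h(x)\ne f_j(x)].$$
We draw individuals $x_1,\dots,x_n$. For each $i$ we draw independent uniform indices $J_{i1},\dots,J_{ik}\in[m]$, and ask for the labels of $x_i$ on those tasks. No other labels are used.

For $\boldsymbol h\in\mathcal H^m$, let $y_i(\boldsymbol h)\in\{0,1\}^k$ have $c$th bit $\mathbf 1[h_{J_{ic}}(x_i)\ne f_{J_{ic}}(x_i)]$. For fixed $\boldsymbol h$ and given $x_i$, these bits are independent Bernoulli$(u_{\boldsymbol h}(x_i))$. Let $\ell(\boldsymbol h)\in\{0,1\}^n$ collect the first bits of the $n$ individuals. We extend $\ell$ to $\Delta(\mathcal H)^m$ by taking expectations.

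For $w\in\mathbb R^n$, minimizing $\langle w,\ell(\boldsymbol h)\rangle$ splits into one oracle call per task. Call the minimizer $\mathbf{BEST}(w)$. It gives us an approximate projection.

> **Subroutine 1: PROJECT$(\boldsymbol p,v)$**
>
> 1. Set $S=\lceil16L^4/\varepsilon^4\rceil$, $\theta=S^{-1/2}$ and $\boldsymbol q^1=\boldsymbol p$.
> 2. For $\tau=1,\dots,S$, set $\boldsymbol q^{\tau+1}=(1-\theta)\boldsymbol q^\tau+\theta\,\mathbf{BEST}(\ell(\boldsymbol q^\tau)-v)$.
> 3. Return $\bar{\boldsymbol q}=\frac1S\sum_{\tau=1}^S\boldsymbol q^\tau$.

**Lemma 4.3 (Projection).** *If $\|\ell(\boldsymbol p)-v\|\le1$, then every $\boldsymbol p^\star\in\Delta(\mathcal H)^m$ satisfies*
$$\|\ell(\bar{\boldsymbol q})-\ell(\boldsymbol p^\star)\|^2\le\|v-\ell(\boldsymbol p^\star)\|^2+\frac{\varepsilon^2}{2L^2}.$$

### 4.3 Chebyshev-Learn: Implementation

Let $G$ be the set of multiples of $\varepsilon\alpha/3$ in $[0,1]$, and set
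$$\eta=\frac{\varepsilon}{L^2},\quad R=\Big\lfloor\frac{2L^2}{\varepsilon^2}\Big\rfloor+1,\quad \delta_0=\frac{\varepsilon\alpha}{6A},\quad m=\Big\lceil\frac{9}{2\varepsilon^2\alpha^2}\ln\frac{8B(1+R|G|)}{\varepsilon\delta_0}\Big\rceil .$$
Let $n$ be the least positive integer such that
$$n\ge\frac{64\lambda B^2}{\varepsilon^2\delta_0^2},\qquad\text{where }\lambda=\ln(6|G|)+2md\ln(n+1). \tag{3}$$
The algorithm steps toward accuracy when its current classifiers pass the fairness test. Otherwise it steps along the separating direction.

> **Algorithm 2: Chebyshev-Learn$(F)$**
>
> 1. Collect the sample described in Section 4.2.
> 2. For each $\gamma\in G$, start from $\boldsymbol p^1=(h^0,\dots,h^0)$. For $t=1,\dots,R$:
>    - Draw $h^t_j\sim p^t_j$ independently for $j\in[m]$.
>    - If $\frac1n\sum_i\widehat\Phi_\gamma(y_i(\boldsymbol h^t))\le1+8\varepsilon$, *accept* $(\boldsymbol h^t,\gamma)$ and set $w^t=\mathbf 1$.
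>    - Otherwise set $w^t_i=\widehat g_\gamma(y_i(\boldsymbol h^t))$ for $i\in[n]$.
>    - Set $\boldsymbol p^{t+1}=\mathbf{PROJECT}(\boldsymbol p^t,\ \ell(\boldsymbol p^t)-\eta w^t)$.
> 3. Return the accepted pair $(\widehat{\boldsymbol h},\widehat\gamma)$ that minimizes $\langle\mathbf 1,\ell(\widehat{\boldsymbol h})\rangle$. If there is none, return $((h^0,\dots,h^0),0)$.

Training consists of drawing a pool of $M=\lceil(2Am/(\varepsilon\alpha\delta))^2\rceil$ tasks. A new task is handled by hiding it among members of the pool.

> **Mapping 3: $\widehat\psi$, on a new task $f$**
>
> 1. With probability $\nu$, return $h^0$ or $h^1$ uniformly at random.
> 2. Otherwise, choose $m-1$ members of the pool uniformly without replacement. Insert $f$ at a uniformly random position to form $F$.
> 3. Run Chebyshev-Learn$(F)$, and return the classifier at the position of $f$.

### 4.4 Generalization Theorems

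We first pass from the sample to $\mathcal P$, measuring error rates on the list $F$.

**Theorem 4.4 (Generalization over $\mathcal P$).** *Let $F\sim\mathcal Q^m$. With expectations over $F$, the run of Algorithm 2, and an independent $x\sim\mathcal P$,*
$$\mathbb E\,\varphi\Big(\frac{u_{\widehat{\boldsymbol h}}(x)-\widehat\gamma}{a}\Big)\le1+12\varepsilon,\qquad \mathbb E\,u_{\widehat{\boldsymbol h}}(x)\le\mathrm{OPT}(\alpha)+8\varepsilon .$$

The new task is exchangeable with the rest of the list, and $\varphi$ is convex. These two facts carry the guarantee from the list to $\mathcal Q$.

**Theorem 4.5 (Generalization over $\mathcal P$ and $\mathcal Q$).** *For every $k\ge r=r(\kappa,\beta)$, Mapping 3 is an oracle-efficient $(n,k)$-learner that succeeds with parameters $(\kappa,\alpha,\beta,\nu,\delta)$. It uses*
$$n=\widetilde O\Big(\frac{d}{\alpha^8\nu^7}\Big)\cdot\Big(C\max\Big\{1,\frac r{\alpha^2k}\Big\}\Big)^{r}\ \text{ individuals and }\ M=\widetilde O\Big(\frac{C^r}{\alpha^6\nu^6\delta^2}\Big)\ \text{ training tasks.}$$

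For fixed $\kappa$, the factor $C^r$ is polynomial in $1/\beta$. We have not optimized the fixed powers of $\alpha$ and $\nu$.

## 5 The Two Thresholds

Theorems 3.2 and 4.5 together give the characterization.

**Theorem 5.1 (Exact Threshold).** *For $(\kappa,\alpha,\beta)$, $k$ labels suffice if and only if $k\ge r(\kappa,\beta)$. Equivalently, they suffice if and only if $\beta\ge1/(1+T_{2\lfloor k/2\rfloor}(\kappa))$.*

**Corollary 5.2 (Threshold for Polynomial Sample Size).** *Fix $\kappa>1$, $d\ge1$ and $\nu=\delta=1/1280$. Let $\beta=\alpha\to0$, and let $k$ depend on $\alpha$.*

*(a) If $r(\kappa,\alpha)\le k\le\alpha^{-1.99}$, then $n^\star(k)=(1/\alpha)^{\Theta(\log(1/\alpha))}$.*

*(b) $n^\star(k)$ is bounded by a polynomial in $1/\alpha$ if and only if $k=\Omega(\alpha^{-2}\log(1/\alpha))$.*

The quantity in (b) is also the number of labels needed to measure one person's error rate to within $\alpha$, with failure probability $\beta$. Histories of that length are therefore unnecessary for AIF itself, but in this regime every learner with polynomially many individuals needs them.

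## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.

Ahdritz, G., Gollakota, A., Gopalan, P., Peale, C., and Wieder, U. (2025). Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Garber, D. and Kretzu, B. (2022). New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*.

Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.

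Kania, L., Wasserman, L., and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.

Karlin, S. and Studden, W. (1966). *Tchebycheff Systems*. Interscience.

Kearns, M., Roth, A., and Sharifi-Malvajerdi, S. (2019). Average individual fairness: Algorithms, generalization and experiments. arXiv:1905.10607.

Polyak, B. (1967). A general method of solving extremum problems. *Soviet Mathematics Doklady*, 8.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

## Appendix

## A Preliminary Tools

We use the inequalities of Hoeffding and Pinsker, and Sauer's bound of $(n+1)^d$ on the number of labelings of $n$ points. We also use the Efron–Stein inequality in the following form. If a function of $N$ independent variables changes by at most $c$ when one variable changes, then its variance is at most $Nc^2$. See Boucheron et al. (2013). The next lemma is also standard.

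**Lemma A.1.** *Let $\mathcal V$ be a class of functions with $|V|\le L$ and $\mathbb EV^2\le B^2$ for all $V\in\mathcal V$. Suppose it has at most $e^\lambda/2$ restrictions to any $n$ points. Let $\mathbb E_n$ denote the mean over $n$ i.i.d. points. Then*
$$\mathbb E\sup_{V\in\mathcal V}|\mathbb E_nV-\mathbb EV|\le4B\sqrt{\lambda/n}+8L\lambda/n.$$

*Proof.* Let $\Sigma=\mathbb E\sup_V\mathbb E_nV^2$. Symmetrization, Massart's finite class lemma and Jensen's inequality bound the left side by $\sqrt{8\lambda\Sigma/n}$. The same argument applied to the squares, using $V^4\le L^2V^2$, gives
$$\Sigma\le B^2+L\sqrt{8\lambda\Sigma/n}\le B^2+\Sigma/2+4L^2\lambda/n.$$
Hence $\Sigma\le2B^2+8L^2\lambda/n$, and the claim follows. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

For $r=2$, let $\mu_0$ be the point mass at $0$ and let $\mu_1$ be uniform on $\pm K$.

For $r\ge4$, put $z_i=\cos(i\pi/(r-2))$ for $0\le i\le r-2$, so that $T_{r-2}(z_i)=(-1)^i$. By Lagrange interpolation, every polynomial $P$ of degree at most $r-2$ satisfies
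$$P(K)=\sum_ic_iP(z_i),\qquad c_i=\prod_{l\ne i}\frac{K-z_l}{z_i-z_l}.$$
The sign of $c_i$ is $(-1)^i$. Taking $P=1$ and $P=T_{r-2}$ gives $\sum_ic_i=1$ and $\sum_i|c_i|=T_{r-2}(K)$.

Consider two positive measures. The first puts mass $c_i$ on $z_i$ for even $i$. The second puts mass $|c_i|$ on $z_i$ for odd $i$, and mass $1$ on $K$. Their moments agree through order $r-2$, and each has total mass $(1+T_{r-2}(K))/2$. Normalize both, and average each with its reflection about $0$. The moments of the odd order $r-1$ now vanish, and the atoms at $\pm K$ have the stated mass. ∎

### B.2 Proof of Theorem 3.2

Suppose that for every $N$ there is a successful $(n,k)$-learner for $\mathcal X=[N]$ and $\mathcal H=\{h^0,h^1\}$. All $o(1)$ terms refer to $N\to\infty$ with the other parameters fixed, and are uniform over learners.

**The instances.** Let $K=(1+\varepsilon)\kappa$ and $\gamma_0=1/4+\kappa\alpha/2$. Since $\varepsilon\le1/2-\kappa\alpha$,
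$$1/4\le\gamma_0<1/2,\qquad K\alpha\le\gamma_0,\qquad 1-2\gamma_0\ge\varepsilon .$$
Take $\mu_0,\mu_1$ from Lemma 3.1. Let $\mu_w'$ be the mixture of $\mu_w$, with weight $1-\varepsilon$, and the point mass at $0$.

In *world* $w\in\{0,1\}$, draw independent traits $t_x\sim\mu'_w$ for $x\in[N]$, and put $p_x=\gamma_0+\alpha t_x\in[0,1]$. Let $\mathcal P$ be uniform. Under $\mathcal Q$, the labels $f(x)$ are independent Bernoulli$(p_x)$. The learner succeeds for every choice of traits, so it succeeds with probability at least $1-\delta$ over the traits and training together.

**Step 1: the learned error rates.** Draw the training tasks in advance. The *column* of $x$ consists of $t_x$ and the labels of $x$ on these tasks. The columns are i.i.d., and we write $\omega$ for all of them. Let $X_0$ be the set of individuals drawn in training. Let $\sigma$ record the training coins, the sequence of individuals drawn, and the columns of $X_0$. Then $\sigma$ determines the learner's state after training. Given $\sigma$, the columns outside $X_0$ remain i.i.d. with their original law.

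Let $h$ be the classifier output on a new random task, and define
$$q_x(\omega)=\Pr[h(x)=1\mid\sigma,\omega],\qquad q_x=\mathbb E[q_x(\omega)\mid\sigma],\qquad \bar q=\frac1N\sum_xq_x .$$
A column outside $X_0$ affects deployment only if its owner is drawn, which has probability at most $n/N$. Changing that column therefore changes $q_x(\omega)$ by at most $n/N$. By Efron–Stein, $\mathbb E|q_x(\omega)-q_x|\le n/\sqrt N$.

Likewise, for $x\notin X_0$, resampling the new task's label at $x$ affects $h$ only if $x$ is drawn. So $\mathcal E(x,\widehat\psi)$ is within $n/N$ of $q_x(\omega)+(1-2q_x(\omega))p_x$. Writing $e_x=q_x+(1-2q_x)p_x$, we obtain
$$\mathbb E\,\frac1N\sum_x|\mathcal E(x,\widehat\psi)-e_x|\le\frac{2n}N+\frac n{\sqrt N}=o(1). \tag{4}$$

**Step 2: accuracy in world 0.** Always outputting $h^0$ is $(\alpha,0)$-AIF, so $\mathrm{OPT}(\alpha)\le\frac1N\sum_xp_x$. Given $\sigma$, the $q_x$ are fixed, and the traits outside $X_0$ are independent with mean zero. Together with (4), this shows that with probability $1-o(1)$,
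$$\mathrm{OPT}(\alpha)\le\gamma_0+o(1),\qquad \operatorname{err}(\widehat\psi)\ge\gamma_0+(1-2\gamma_0)\bar q-o(1).$$
Success then forces $\bar q\le\nu/\varepsilon+o(1)$. Therefore
$$\mathbb E_0\,\bar q\le\nu/\varepsilon+\delta+o(1)\le\varepsilon^2/16+o(1). \tag{5}$$

**Step 3: fairness in world 1.** Let $\kappa'=(1-\varepsilon/2)K>\kappa$ and $\zeta=(\kappa'-\kappa)\alpha/3$. Condition on a value of $\sigma$ with $\bar q\le\varepsilon^2/4$. By Markov's inequality, at least $(1-\varepsilon)N-n$ individuals $x\notin X_0$ have $q_x\le\varepsilon/4$.

For each such $x$, the values of $e_x$ at $t_x=K$ and $t_x=-K$ differ by at least $2\kappa'\alpha$. Thus, for any fixed $\gamma$,
$$\Pr\big[|e_x-\gamma|\ge\kappa'\alpha\ \big|\ \sigma\big]\ge\frac{1-\varepsilon}{1+T_{r-2}(K)},$$
and these events are conditionally independent. Apply Hoeffding's inequality at each point of a finite $\zeta$-net of $[0,1]$. With probability $1-o(1)$, for every $\gamma\in[0,1]$, the fraction of $x$ with $|e_x-\gamma|\ge\kappa'\alpha-\zeta$ is at least
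$$\frac{(1-\varepsilon)^2}{1+T_{r-2}(K)}-o(1).$$
This exceeds $\beta$ by a fixed amount for large $N$.

By (4), with probability $1-o(1)$, only an $o(1)$ fraction of $x$ have $|\mathcal E(x,\widehat\psi)-e_x|>\zeta$. Since $\kappa'\alpha-2\zeta>\kappa\alpha$, the probability that $\bar q\le\varepsilon^2/4$ and $\widehat\psi$ is $(\kappa\alpha,\beta)$-AIF is $o(1)$. Therefore
$$\mathbb E_1\,\bar q\ge(1-\delta)\varepsilon^2/4-o(1)\ge3\varepsilon^2/16-o(1). \tag{6}$$

**Step 4: reduction to testing.** Let $\pi_w$ be the law of a $k$-bit string generated by drawing $t\sim\mu'_w$ and then $k$ independent Bernoulli$(\gamma_0+\alpha t)$ bits.

The quantity $\mathbb E_w\,\bar q$ is the expected fraction of ones in $h$, over the traits, training and one deployment. Except with probability $n^2/N$, this experiment draws nobody twice. It can then be simulated from $n$ independent strings with law $\pi_w$, by answering the $c$th distinct question about the $i$th individual with bit $c$ of string $i$. Adaptivity does not affect the simulation, because given a person's trait, their labels on the drawn tasks are i.i.d. Nothing else in the simulation depends on $w$. Letting $N\to\infty$ in (5) and (6) gives
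$$\mathrm{TV}(\pi_0^{\otimes n},\pi_1^{\otimes n})\ge\varepsilon^2/8. \tag{7}$$

**Step 5: the divergence.** We follow Kania et al. (2025, Lemma 13). Let $\pi_*$ be the law of $k$ independent Bernoulli$(\gamma_0)$ bits, and let $v=\gamma_0(1-\gamma_0)\ge3/16$. Given $t$, the string $y$ has density $\prod_c(1+\alpha t(y_c-\gamma_0)/v)$ with respect to $\pi_*$. The products $\prod_{c\in I}(y_c-\gamma_0)$, for $I\subseteq[k]$, are orthogonal under $\pi_*$. Since $\pi_0\ge\varepsilon\pi_*$,
$$\chi^2(\pi_1\|\pi_0)\le\frac1\varepsilon\sum_{l=1}^k\binom kl\Big(\frac{\alpha^2}v\Big)^l\Delta_l^2,$$
where $\Delta_l$ is the difference between the $l$th moments of $\mu_1'$ and $\mu_0'$. We have $\Delta_l=0$ for $l<r$. By symmetry, $|\Delta_l|\le K^l$ for all $l$.

If $k<r$, the sum vanishes, contradicting (7). So no finite $n$ suffices.

If $k\ge r$, put $\rho=23\kappa^2\alpha^2k/r$. For $l\ge r$ we have $\binom kl\le(ek/r)^l$, and $K\le5\kappa/4$, so the $l$th term is at most $\rho^l$. When $\rho\le1/2$, Pinsker's inequality and (7) give
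$$\frac{\varepsilon^4}{64}\le\frac n2\,\chi^2(\pi_1\|\pi_0)\le\frac{n\rho^r}\varepsilon .$$
This implies the claimed bound $n\ge(\varepsilon^5/64)(2\rho)^{-r}$. When $\rho>1/2$ that bound is less than $1$, and (7) requires $n\ge1$. ∎

## C Proofs of Section 4

### C.1 The Certificate, the Potential and the Projection

*Proof of Lemma 4.1.* The roots $z_i$ of $T_s$ have mean zero, so Jensen's inequality gives
$$\frac{T_s'(\kappa)}{T_s(\kappa)}=\sum_i\frac1{\kappa-z_i}\ge\frac s\kappa.$$
Hence $\kappa A\ge T_s(\kappa)^2$. With $K=(1+7\varepsilon)\kappa$, it follows that
$$2\beta\varphi(K)\ge2\beta T_s(\kappa)^2(1+14\varepsilon)\ge1+14\varepsilon .$$

Let $Q$ be the quantile function of $Z=(u(x)-\gamma)/a$. For each $t\in(0,\beta)$, the interval $[Q(t),Q(1-\beta+t)]$ contains $Z$ with probability at least $1-\beta$. If one of these intervals has length at most $2K$, its midpoint, rescaled, is the required $\gamma'$.

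Otherwise, since $\varphi$ is even and convex, $\varphi(Q(t))+\varphi(Q(1-\beta+t))\ge2\varphi(K)$ for all such $t$. The ranges $(0,\beta)$ and $(1-\beta,1)$ are disjoint and $\varphi\ge0$. Integrating over $t$ gives $\mathbb E\varphi(Z)\ge2\beta\varphi(K)\ge1+14\varepsilon$, a contradiction. ∎

*Proof of Lemma 4.2.* We drop the subscript $\gamma$ and write $z=(u-\gamma)/a$.

**Construction.** Let $b=\max\{1,\lfloor k/(2r)\rfloor\}$, so that $b\ge k/(4r)$. Split the first $rb$ bits into $r$ consecutive blocks of size $b$, and let $Z_l=(\text{mean of block }l-\gamma)/a$. Let $k'=k-rb$ and $\Lambda=\ln(2A/\varepsilon)$, and define
$$I=\mathbf 1\Big[\Big|\sum_{c>rb}(y_c-\gamma)\Big|\le k'a+\sqrt{\Lambda k'}\Big],\qquad D=\mathbb EI .$$
If $k'=0$, then $I=1$. Factor $U_{s-1}(z)^2=2^{r-2}\prod_{l=3}^r(z-\rho_l)$, where $|\rho_l|<1$. Put
$$\widetilde W=I\,2^{r-2}\prod_{l=3}^r(Z_l-\rho_l)+(1-I)A,\qquad \widetilde\Phi=1+(Z_1Z_2-1)\widetilde W,\qquad \widetilde g=\frac{2Z_2\widetilde W}a .$$
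The variables $I,Z_1,\dots,Z_r$ are independent and $\mathbb EZ_l=z$. So the means of these three quantities are
$$W=D\,U_{s-1}(z)^2+(1-D)A\ge0,\qquad \Phi(u)=1+(z^2-1)W,\qquad g(u)=\frac{2zW}a .$$
Let $\widehat\Phi$ and $\widehat g$ be $\widetilde\Phi$ and $\widetilde g$ clipped to $[-L,L]$. Property (d) holds because $\widetilde g$ ignores block 1.

**Property (a).** Consider the function that is $0$ to the left of the largest root of $T_s$, and equals $T_s^2$ to the right of it. This function is convex, so it lies above its tangent at $\kappa$. By evenness, $\varphi\le T_s^2$ on $\mathbb R$. In particular, $\varphi\le1$ on $[-1,1]$.

The Pell identity gives
$$\Phi(u)=D\,T_s(z)^2+(1-D)\big(1+A(z^2-1)\big).$$
If $|z|\ge1$, then $\varphi(z)\le1+2A(|z|-1)\le1+A(z^2-1)$, so $\Phi(u)\ge\varphi(z)$. If $|z|\le1$, Hoeffding's inequality gives $1-D\le2e^{-2\Lambda}\le\varepsilon/A$. Since $T_s(z)^2\le1$ in this range,
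$$\Phi(u)\ge T_s(z)^2-(1-D)A\ge\varphi(z)-\varepsilon.$$

**The separation in (b).** Let $z'=(v-\gamma)/a\in[-1,1]$. Then
$$g(u)(u-v)=2z(z-z')W\ge(z^2-z'^2)W\ge(z^2-1)W=\Phi(u)-1 .$$

**Second moments.** Let $V=(|z|+1)^2+\Gamma$. The variance of $Z_l$ is at most $1/(4ba^2)\le\Gamma$, so $\mathbb E(Z_l-\rho_l)^2\le V$. Hence
$$\mathbb E\widetilde W^2\le D(4V)^{r}+A^2 .$$
We claim that $DV^r\le(13\Gamma)^re^\Lambda$.

If $k<2r$, then $z^2\le\alpha^{-2}\le2\Gamma$. Thus $V\le7\Gamma$, and the claim holds.

If $k\ge2r$, then $k'\ge k/2$, so $1/(a^2k')\le2\Gamma/r$. Let
$$\xi=\max\{0,\ \sqrt{k'}(|u-\gamma|-a)-\sqrt\Lambda\}.$$
The one-sided Hoeffding bound gives $D\le e^{-2\xi^2}$. Also $|z|\le1+(\sqrt\Lambda+\xi)/(a\sqrt{k'})$, which yields
$$V\le12+\frac{6\Gamma(\Lambda+\xi^2)}r+\Gamma\le13\Gamma\Big(1+\frac{\Lambda+\xi^2}r\Big).$$
Thus $V^r\le(13\Gamma)^re^{\Lambda+\xi^2}$, and the claim follows.

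Consequently $\mathbb E\widetilde W^2\le(52\Gamma)^r\,2A/\varepsilon+A^2$. Since $|Z_l|\le1/\alpha$, both $|\widetilde\Phi|$ and $|\widetilde g|$ are at most $1+2\alpha^{-2}|\widetilde W|$. As $A\le C^r$, both second moments are at most $B^2$. This also gives $|g(u)|\le B$, completing (b). Clipping does not increase a second moment, and it changes a mean by at most $B^2/L=\varepsilon$. This proves (c). ∎

*Proof of Lemma 4.3.* Write $\ell_\tau=\ell(\boldsymbol q^\tau)$ and $\ell^\star=\ell(\boldsymbol p^\star)$. The cube $[0,1]^n$ has diameter $1$ in our norm. So the optimality of $\mathbf{BEST}$ gives
$$\|\ell_{\tau+1}-v\|^2\le\|\ell_\tau-v\|^2-2\theta\langle\ell_\tau-v,\ \ell_\tau-\ell^\star\rangle+\theta^2 .$$
Summing over $\tau$,
$$\frac1S\sum_{\tau=1}^S2\langle\ell_\tau-v,\ \ell_\tau-\ell^\star\rangle\le\frac1{\theta S}+\theta=\frac2{\sqrt S}\le\frac{\varepsilon^2}{2L^2}.$$
Moreover,
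$$\|\ell_\tau-\ell^\star\|^2-\|v-\ell^\star\|^2=2\langle\ell_\tau-v,\ \ell_\tau-\ell^\star\rangle-\|\ell_\tau-v\|^2.$$
Average this identity over $\tau$ and use the convexity of the squared norm. ∎

### C.2 Proof of Theorem 4.4: Generalization over $\mathcal P$

Fix any $(\alpha,0)$-AIF mapping $\psi^\star$, with center $\gamma^\star$. Such a mapping exists, since random classification gives everyone error $1/2$. Let $\boldsymbol p^\star=(\psi^\star_{f_1},\dots,\psi^\star_{f_m})$ and $u^\star=u_{\boldsymbol p^\star}$. We define two events, each of probability at least $1-\delta_0$.

**Event 1: accurate estimates.** Given $F$, the records $(x_i,J_{i1},\dots,J_{ik})$ are i.i.d. Consider the following functions of a record:
$$\widehat\Phi_\gamma(y_i(\boldsymbol h)),\qquad \widehat g_\gamma(y_i(\boldsymbol h))\,\ell_i(\boldsymbol h'),\qquad \ell_i(\boldsymbol h)\qquad(\gamma\in G;\ \boldsymbol h,\boldsymbol h'\in\mathcal H^m).$$
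They are bounded by $L$ and have second moments at most $B^2$. By Sauer's lemma they have at most $3|G|(n+1)^{2md}$ restrictions to $n$ records. Lemma A.1 and (3) bound their expected uniform deviation by $\varepsilon\delta_0$. So the deviation is at most $\varepsilon$ with probability at least $1-\delta_0$.

By Lemma 4.2(d), the two factors of the second function are independent given $x_i$. We now add the bias from Lemma 4.2(c) and take mixtures over $\boldsymbol h'$. For all $\gamma\in G$, $\boldsymbol h\in\mathcal H^m$ and $\boldsymbol p\in\Delta(\mathcal H)^m$, we obtain
$$\Big|\frac1n\sum_i\widehat\Phi_\gamma(y_i(\boldsymbol h))-\mathbb E_x\Phi_\gamma(u_{\boldsymbol h})\Big|\le2\varepsilon, \tag{8}$$
$$\Big|\frac1n\sum_i\widehat g_\gamma(y_i(\boldsymbol h))\,\ell_i(\boldsymbol p)-\mathbb E_x\big[g_\gamma(u_{\boldsymbol h})\,u_{\boldsymbol p}\big]\Big|\le2\varepsilon, \tag{9}$$
$$\big|\langle\mathbf 1,\ell(\boldsymbol p)\rangle-\mathbb E_xu_{\boldsymbol p}\big|\le\varepsilon. \tag{10}$$

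**Event 2: concentration over the list.** For fixed $x$, $u^\star(x)$ is an average of $m$ independent variables in $[0,1]$, and its mean is $\mathcal E(x,\psi^\star)$. Given everything before round $t$, $u_{\boldsymbol h^t}(x)$ is also such an average, with mean $u_{\boldsymbol p^t}(x)$.

In each of these $1+R|G|$ cases, consider the set of $x$ at which the average differs from its mean by more than $\varepsilon\alpha/3$. By Hoeffding's inequality, its expected $\mathcal P$-mass is at most $2e^{-2m\varepsilon^2\alpha^2/9}$. By Markov's inequality and the choice of $m$, with probability at least $1-\delta_0$ each of these *exceptional sets* has mass at most $\varepsilon/(4B)$. In particular,
$$|\mathbb E_xu^\star-\operatorname{err}(\psi^\star)|\le\varepsilon,\qquad |\mathbb E_xu_{\boldsymbol h^t}-\mathbb E_xu_{\boldsymbol p^t}|\le\varepsilon. \tag{11}$$

Assume both events. Consider the pass of the algorithm for a $\gamma\in G$ with $|\gamma-\gamma^\star|\le\varepsilon\alpha/3$. Say that round $t$ *separates* if
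$$\langle w^t,\ \ell(\boldsymbol p^t)-\ell(\boldsymbol p^\star)\rangle\ge\varepsilon .$$

**Every round that does not accept separates.** Put $v(x)=u^\star(x)+u_{\boldsymbol h^t}(x)-u_{\boldsymbol p^t}(x)$. Outside two exceptional sets, $|v(x)-\gamma|\le\alpha+\varepsilon\alpha=a$. There Lemma 4.2(b) gives
$$g_\gamma(u_{\boldsymbol h^t})\,(u_{\boldsymbol p^t}-u^\star)\ge\Phi_\gamma(u_{\boldsymbol h^t})-1 .$$
At every $x$ the left side is at least $-B$. The right side is at most $B$, by Lemma 4.2(b) with $v=\gamma$. The two exceptional sets have total mass at most $\varepsilon/(2B)$, so
$$\mathbb E_x\big[g_\gamma(u_{\boldsymbol h^t})(u_{\boldsymbol p^t}-u^\star)\big]\ge\mathbb E_x\Phi_\gamma(u_{\boldsymbol h^t})-1-\varepsilon>5\varepsilon .$$
The last step uses (8) and the failure of the test. Applying (9) to $\boldsymbol p^t$ and to $\boldsymbol p^\star$ shows that the round separates.

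**Some round does not separate.** Since $\|\eta w^t\|\le\eta L\le1$, Lemma 4.3 applies in every round. In a separating round, it shows that $\|\ell(\boldsymbol p^t)-\ell(\boldsymbol p^\star)\|^2$ decreases by at least
$$2\eta\varepsilon-\eta^2L^2-\frac{\varepsilon^2}{2L^2}=\frac{\varepsilon^2}{2L^2}.$$
This squared distance starts at no more than $1$, and $R>2L^2/\varepsilon^2$. So not all rounds separate.

**The output.** A round $t$ that does not separate must accept. It therefore satisfies $\langle\mathbf 1,\ell(\boldsymbol p^t)\rangle<\langle\mathbf 1,\ell(\boldsymbol p^\star)\rangle+\varepsilon$. By (10) and (11), $\mathbb E_xu_{\boldsymbol h^t}\le\operatorname{err}(\psi^\star)+5\varepsilon$. The selection rule and (10) then give
$$\mathbb E_xu_{\widehat{\boldsymbol h}}\le\operatorname{err}(\psi^\star)+7\varepsilon .$$
The returned pair was accepted, so (8) and Lemma 4.2(a) give
$$\mathbb E_x\,\varphi\big((u_{\widehat{\boldsymbol h}}-\widehat\gamma)/a\big)\le1+11\varepsilon .$$

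With probability at most $2\delta_0$, one of the two events fails. Even then the error is at most $1$, and $\varphi$ is at most $1+2A/\alpha\le3A/\alpha$. Failure thus adds at most $\varepsilon$ to each expectation. The algorithm does not depend on $\psi^\star$, so we may take the infimum over $\psi^\star$. ∎

### C.3 Proof of Theorem 4.5: Generalization over $\mathcal P$ and $\mathcal Q$

Let $e(x)$ be the error rate of $x$ under steps 2 and 3 of Mapping 3. It is a function of the pool, and we let $\bar u(x)$ be its mean over the pool.

When the pool and $f$ are both random, $F$ has law $\mathcal Q^m$ and is independent of the position of $f$. Algorithm 2 does not use that position. Averaging over it gives $\bar u(x)=\mathbb E\,u_{\widehat{\boldsymbol h}}(x)$ for every $x$. Let $\bar\gamma=\mathbb E\widehat\gamma$. Theorem 4.4 and Jensen's inequality yield
$$\mathbb E_x\,\varphi\big((\bar u-\bar\gamma)/a\big)\le1+12\varepsilon,\qquad \mathbb E_x\bar u\le\mathrm{OPT}(\alpha)+8\varepsilon .$$

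A given member of the pool enters $F$ with probability less than $m/M$. Changing it therefore changes $e(x)$ by at most $m/M$. By Efron–Stein, the mean over the pool of $\mathbb E_x|e-\bar u|$ is at most $m/\sqrt M$. So with probability at least $1-\delta$,
$$\mathbb E_x|e-\bar u|\le\frac{m}{\delta\sqrt M}\le\frac{\varepsilon\alpha}{2A}.$$
On this event, since $\varphi$ is $2A$-Lipschitz,
$$\mathbb E_x\,\varphi\big((e-\bar\gamma)/a\big)\le1+13\varepsilon,\qquad \mathbb E_xe\le\mathrm{OPT}(\alpha)+9\varepsilon .$$
By Lemma 4.1, some interval of radius $(1+7\varepsilon)(1+\varepsilon)\kappa\alpha\le(1+\nu)\kappa\alpha$ contains $e(x)$ with probability at least $1-\beta$.

Including step 1, we have $\mathcal E(x,\widehat\psi)=(1-\nu)e(x)+\nu/2$. This shrinks the radius to at most $\kappa\alpha$ and raises the error by at most $\nu/2$. Since $9\varepsilon=\nu/2$, the learner succeeds.

Finally, $m=\widetilde O(r/(\alpha^2\nu^2))$. Substituting this into (3) and into the definition of $M$ gives the stated sample sizes. Each individual is asked for at most $k$ labels. The algorithm makes $|G|RSm$ oracle calls. This number is polynomial in $n$, and the remaining computation is polynomial in $n$, $M$ and $k$. ∎

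## D Proofs of Section 5

*Proof of Theorem 5.1.* Let $r=r(\kappa,\beta)$. For $k\ge r$, apply Theorem 4.5.

For $k<r$, the minimality of $r$ gives $\beta<1/(1+T_{r-2}(\kappa))$. When $r=2$, this is the assumption $\beta<1/2$. By continuity, the hypothesis on $\beta$ in Theorem 3.2 holds for all small enough $\varepsilon>0$. Thus $n^\star(k)=\infty$ for $\nu=\delta=\varepsilon^3/20$.

The two forms of the statement agree because $T_r(\kappa)$ increases with $r$. ∎

*Proof of Corollary 5.2.* For small $\alpha$ we may take $\varepsilon=1/4$ in Theorem 3.2. Let $r'$ be the largest even integer for which its hypothesis on $\beta$ holds. Both $r'$ and $r=r(\kappa,\alpha)$ are $\Theta(\log(1/\alpha))$. Theorem 3.2, for all $k$, and Theorem 4.5, for $k\ge r$, give
$$2^{-16}\Big(\frac{r'}{46\kappa^2\alpha^2k}\Big)^{r'}\le n^\star(k)\le\alpha^{-O(1)}\max\Big\{1,\frac r{\alpha^2k}\Big\}^{r}.$$
In the range of (a), both bases are $\alpha^{-\Theta(1)}$, which proves (a). Each of the two bounds is at most polynomial in $1/\alpha$ exactly when $\log(1/\alpha)/(\alpha^2k)=O(1)$, which proves (b). ∎
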